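# The Limits of Threshold Rules for Algorithmic Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender that offers algorithmic recourse might be expected to ask less of applicants with better scores. How much profit can that restriction cost? With two applicant types, Olckers and Walsh (2026) show that it is optimal to reject at low scores, offer recourse at middle scores, and accept at high scores. We allow $n$ ordered types and keep the rest of their setting: monotone likelihood ratios, convex costs with a uniform shock, their two assumptions on the worst and best types, and deterministic rules. Their threshold rule remains optimal with three types. With four or more it can lose half of the profit, but no more. If better scores must also receive weakly easier requirements, the worst-case ratio of optimal to attainable profit is exactly $1$ for two types, $1+\ln 2$ for three, $\tfrac32+\ln 2$ for four, and $1+\ln(3-\sqrt2)+\sqrt2/(3-\sqrt2)\approx 2.353$ for every $n\ge5$.

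## 1. Introduction

Two people apply for the same credit card. The first is approved at once. The second has a better score, and is told that approval will follow once he has paid down his debt. The second applicant has reason to complain. He also has reason to make his score worse before he applies.

Olckers and Walsh (2026) give a model of algorithmic recourse in which this reversal does not occur. A principal sees a noisy score and then accepts, rejects, or sets a requirement whose completion secures acceptance. Completion makes the applicant more valuable, and is weakly more likely for the better of two applicant types. Under two assumptions, their optimal policy is a *threshold rule*, which moves from rejection to recourse to acceptance as the score rises.

We ask how far this conclusion can be extended. We allow any finite number of types, with every ordering kept in its favor: better types are more valuable, have weakly lower costs, and tend to receive higher scores. We keep convex costs and the uniform cost shock. We impose the two assumptions of Olckers and Walsh on the worst and the best type respectively, and we consider deterministic rules.

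Our main result is the exact worst-case cost of never treating a better score worse. We reach it in three steps.

First, we locate the point at which the threshold rule fails. It is optimal with three types. With four, the principal may accept a modest applicant outright while imposing a requirement on a better one, because the better one is more likely to comply. The best threshold rule always earns half of the optimal profit, and one half cannot be improved.

Second, we study *monotone* rules, which are threshold rules whose requirement never rises with the score. These are the rules under which nobody gains from a lower score. We show that the best monotone rule earns at least $42.5$ percent of the optimal profit, whatever the number of types.

Third, we construct economies that match our guarantees for every number of types. The worst-case shares of optimal profit are as follows.

| Number of types | 2 | 3 | 4 | 5 or more |
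|---|---|---|---|---|
| Best threshold rule | $1$ | $1$ | $1/2$ | $1/2$ |
| Best monotone rule | $1$ | $0.5906\ldots$ | $0.4559\ldots$ | $0.4250\ldots$ |

**Related literature.** The closest work is Olckers and Walsh (2026), from whom we take the model and both assumptions. The top-left entry of the table is their Proposition 2. They do not consider more than two types, and they do not establish a general monotonicity result for the requirement. Other work on recourse studies how to compute it (Ustun, Spangher, and Liu 2019), why a decision-maker may withhold it (Chen et al. 2025), and how competition among applicants affects it (Jabbari 2026). We know of no earlier bound on the profit lost to monotonicity in this model.

Our question also belongs to the theory of monotone decisions. Karlin and Rubin (1956), Athey (2002), and Quah and Strulovici (2009) give conditions under which an optimal rule is monotone in the signal. We use the basic fact behind this theory, that likelihood-ratio shifts preserve single crossing. That fact alone would settle our problem if recourse were unproductive. Productivity breaks single crossing, and we measure the resulting loss. Penn and Patty (2026) obtain non-threshold classification rules through a different channel, the effect of the rule on the behavior being classified. Ben-Moshe, Hart, and Nisan (2022) study the revenue lost to a monotonicity restriction in the sale of multiple goods. The temptation to demand more of a better performer is familiar from the ratchet effect (Weitzman 1980).

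Finally, our bounds resemble those comparing discriminatory and uniform pricing (Malueg and Snyder 2006). Bergemann, Castro, and Weintraub (2022) show that a uniform price earns half of the discriminatory profit when segment profits are concave on a common bounded interval. We borrow their method of averaging over simple policies. The reciprocal density that we average with is standard in pricing under limited information (Eren and Maglaras 2010). These results do not apply directly here. Unprofitable applicants make payoffs negative and nonconcave, and outright acceptance is a separate action. Our main tool is instead a decomposition of the applicant pool at one score based on what was optimal at lower scores.

## 2. Model

**Players and actions.** A principal faces an applicant of type $\theta\in\{1,\dots,n\}$, where $n\ge2$. She may accept ($A$), reject ($R$), or offer recourse with a requirement $r\in\mathcal R=[\underline r,\bar r]$, where $\underline r>0$. An applicant who is offered recourse is accepted if and only if he completes it.

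**Information.** Type $\theta$ has prior probability $\pi_\theta>0$. The principal sees only a score $s$. Its conditional densities $f_\theta$ are positive on a common support $S\subseteq\mathbb R$, and each ratio $f_{\theta+1}/f_\theta$ is strictly increasing.

**Payoffs.** Acceptance is worth $v>0$ to the applicant and rejection is worth zero. Completing $r$ costs him $K_\theta(r)+\varepsilon$, where $\varepsilon\sim\mathrm{Unif}[0,\bar\varepsilon]$ is independent of type and score, and
$$K_\theta\ge0,\qquad K_\theta'>0,\qquad K_\theta''\ge0,\qquad K_1\ge\dots\ge K_n .$$
He completes with probability $q_\theta(r)=\Pr\{K_\theta(r)+\varepsilon\le v\}$.

Type $\theta$ is worth $a_\theta$ to the principal, where $a_1<\dots<a_n$ and $a_1<0<a_n$. Completion adds $\delta r$, with $\delta>0$. Her expected payoffs from type $\theta$ are therefore
$$u_\theta(A)=a_\theta,\qquad u_\theta(r)=q_\theta(r)(a_\theta+\delta r),\qquad u_\theta(R)=0 .$$

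**Assumption 1 (Limited feasible recourse).** $a_1+\delta\bar r<0$ and $K_1(\bar r)<v$.

**Assumption 2 (Acceptance dominance at the top).** $u_n(r)\le a_n$ for every $r\in\mathcal R$.

An *economy* is a choice of primitives satisfying all of the above. For $n=2$ this is the setting of the threshold result of Olckers and Walsh. The assumptions imply $0<q_1\le\dots\le q_n<1$. Hence each $q_\theta=(v-K_\theta)/\bar\varepsilon$ is decreasing and concave.

**Timing.** The principal commits to a measurable rule $\varphi:S\to\{A,R\}\cup\mathcal R$. The type and score are then drawn and the rule is applied. An applicant who is offered recourse learns $\varepsilon$ and decides whether to complete. The principal's profit is
$$\Pi(\varphi)=\int_S\sum_\theta\pi_\theta f_\theta(s)\,u_\theta(\varphi(s))\,ds .$$
The optimal rule maximizes the integrand at each score. Ties favor acceptance first and recourse second. Its profit is $\Pi^*$.

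### 2.1 Threshold rules and monotone rules

Order the actions by strictness:
$$A<\underline r\le r\le\bar r<R .$$
A rule is *monotone* if it is nonincreasing in the score under this order. It is a *threshold rule* if it moves only from rejection toward recourse and acceptance, in that order, as the score rises. Any of the three regions may be empty, and a threshold rule may vary the requirement freely. Let $\Pi^M$ and $\Pi^T$ be the suprema of profit over the two classes, so that $\Pi^M\le\Pi^T\le\Pi^*$.

All types rank the actions in the same way, since a recourse offer is worth $(v-K_\theta(r))^2/(2\bar\varepsilon)\in(0,v)$ to the applicant. A rule is thus monotone exactly when no applicant would prefer a lower score.

This gives $\Pi^M$ a second interpretation. Suppose applicants see their scores and can lower them for free, without changing their types. Under any rule to which they have a best response, each obtains the most lenient action available at or below his score. The resulting map from true scores to actions is monotone. So $\Pi^M$ is also the principal's value when scores can be understated.

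## 3. Optimal decision rule

Which parts of the two-type solution depend on there being two types?

**Proposition 1 (Reach of the threshold rule).** *Under Assumptions 1 and 2:*

*(a) For every $n$, if the optimal rule rejects at a score, it rejects at all lower scores.*

*(b) If $n\le3$, the optimal rule is a threshold rule.*

*(c) If $n=2$, the optimal rule is monotone, for every choice of optimal requirements.*

The lower cutoff thus survives any number of types. To see why the upper cutoff may not, consider a type with $a_\theta>0$. Requirement $r$ beats acceptance when
$$\frac{q_\theta(r)}{1-q_\theta(r)}>\frac{a_\theta}{\delta r}.$$
Both sides increase with the type. A better applicant is more costly to lose, but he is also less likely to be lost. The assumptions decide the comparison for the worst and best types, so a reversal needs two types in between.

**Proposition 2 (Cost of the threshold form).** *Under Assumptions 1 and 2, $\Pi^*\le2\,\Pi^T$. For every $n\ge4$ and every $C<2$, some $n$-type economy has $\Pi^*>C\,\Pi^T$.*

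Productivity is responsible for this failure. If $\delta$ were zero, the gain from any more lenient action would have the sign of $a_\theta$ or be zero. The most lenient optimal action would then be monotone in the score for every $n$.

## 4. The cost of monotonicity

A threshold rule can still ask more of a better applicant within the recourse region. We now rule this out as well. Define
$$C_2=1,\qquad C_3=1+\ln2,\qquad C_4=\tfrac32+\ln2,$$
$$C_n=1+\ln(3-\sqrt2)+\frac{\sqrt2}{3-\sqrt2}\approx2.3529\qquad(n\ge5).$$

**Proposition 3 (Guarantee).** *Under Assumptions 1 and 2, every $n$-type economy satisfies $\Pi^*\le C_n\,\Pi^M$.*

Under a monotone rule, a concession made at one score must be extended to all higher scores. What limits the damage is that the concession was optimal when it was made. Suppose requirement $\rho$ is at least as good as every stricter action at some score. We show that the pool of applicants at any higher score splits into two parts. For the first part, $\rho$ is still at least as good as anything stricter. The second part contains only types with $a_\theta>\delta(\bar r-2\rho)$, and this lower bound on their value caps the proportional gain from a stricter requirement.

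The proof averages over monotone rules that differ in how readily they concede. The next result shows that nothing is lost in this averaging.

**Proposition 4 (Matching lower bound).** *For every $n\ge3$ and every $C<C_n$, some $n$-type economy satisfying Assumptions 1 and 2 has $\Pi^*>C\,\Pi^M$.*

The worst economies have three stretches of scores.

1. At low scores the pool barely breaks even. Only mild requirements are profitable at first, and stricter ones become profitable as the score rises. A monotone rule must choose between starting early with a mild requirement and starting late with a strict one.
2. At the next scores, applicants are profitable but rarely complete recourse. The principal profits from them only by accepting outright.
3. At higher scores, applicants complete far more often, and nearly all their value comes from completion. Accepting in the second stretch forfeits this value.

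The first stretch alone gives $C_3$. A fourth type makes the other two possible. A fifth type lets the third stretch contain one group that calls for a mild requirement, followed by another that calls for a strict one. By Proposition 3, further types add nothing.

These constructions use extreme parameters. They identify the best guarantee that the assumptions allow, and they are not estimates of a typical loss.

## 5. A linear-cost example

The reversal itself needs no extreme parameters. Let $v=\bar\varepsilon=\delta=1$, $\mathcal R=[\tfrac12,1]$, and $K_\theta(r)=c_\theta r$, so that $u_\theta(r)=(1-c_\theta r)(a_\theta+r)$.

| Type | $a_\theta$ | $c_\theta$ | $\max_r u_\theta(r)$ | Best action |
|---|---|---|---|---|
| 1 | $-2$ | $0.9$ | $-0.1$ | reject |
| 2 | $1$ | $0.8$ | $0.9$ | accept |
| 3 | $2$ | $0.2$ | $2.4$ | require $r=1$ |
| 4 | $10$ | $0.1$ | $9.975$ | accept |

Both assumptions hold. Let the score be the type plus Gaussian noise. When the variance is small, the posterior near $s=\theta$ concentrates on type $\theta$. The comparisons in the table are strict and $u_3'>0$ on $\mathcal R$, so the optimal rule follows the last column near $s=1,2,3,4$.

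A type-3 applicant with a score near 3 therefore faces the strictest requirement and expects a payoff of $0.32$. With a score near 2 he would be accepted and receive $1$. The harm from recourse here falls on applicants who are almost certainly profitable, and who score better than others who escape it.

## 6. Conclusion

The threshold rule of Olckers and Walsh extends to three types and no further. Monotonicity of the requirement is automatic only with two. Under their assumptions, the cost of restoring either property is nevertheless bounded independently of the number of types, and we have determined the worst case exactly.

Two restrictions deserve further study. Our guarantee for monotone rules uses concavity of the completion probabilities, which comes from convex costs, the uniform shock, and Assumption 1. We also consider only deterministic rules. Lotteries over requirements might deter understated scores at a lower cost, since different types need not rank them alike.

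## References

Athey, S. 2002. "Monotone Comparative Statics under Uncertainty." *Quarterly Journal of Economics* 117.

Ben-Moshe, R., S. Hart, and N. Nisan. 2022. "Monotonic Mechanisms for Selling Multiple Goods." arXiv:2210.17150.

Bergemann, D., F. Castro, and G. Weintraub. 2022. "Third-Degree Price Discrimination versus Uniform Pricing." *Games and Economic Behavior* 131. arXiv:1912.05164.

Chen, Y., A. Estornell, Y. Vorobeychik, and Y. Liu. 2025. "To Give or Not to Give? The Impacts of Strategically Withheld Recourse." arXiv:2504.05891.

Eren, S., and C. Maglaras. 2010. "Monopoly Pricing with Limited Demand Information." *Journal of Revenue and Pricing Management* 9.

Jabbari, S. 2026. "Algorithmic Recourse Under Competition." arXiv:2609.39877.

Karlin, S., and H. Rubin. 1956. "The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio." *Annals of Mathematical Statistics* 27.

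Malueg, D., and C. Snyder. 2006. "Bounding the Relative Profitability of Price Discrimination." *International Journal of Industrial Organization* 24.

Olckers, M., and T. Walsh. 2026. "Incentives to Offer Algorithmic Recourse." arXiv:2301.12884, version of September 2026.

Penn, E. M., and J. W. Patty. 2026. "Classification in Equilibrium: Structure of Optimal Decision Rules." arXiv:2612.00375.

Quah, J., and B. Strulovici. 2009. "Comparative Statics, Informativeness, and the Interval Dominance Order." *Econometrica* 77.

Ustun, B., A. Spangher, and Y. Liu. 2019. "Actionable Recourse in Linear Classification." arXiv:1809.06514.

Weitzman, M. 1980. "The 'Ratchet Principle' and Performance Incentives." *Bell Journal of Economics* 11.

## Appendix A. Proofs

### A.1 Pools and tails

In Sections A.1–A.3 we choose units so that $\delta=\bar r=1$. Thus $u_\theta(r)=q_\theta(r)(a_\theta+r)$. Concavity and $q_\theta(1)>0$ give
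$$q_\theta(r)+q_\theta'(r)(1-r)\ge0. \tag{1}$$

A *pool* is a vector $\mu\in\mathbb R^n_{\ge0}$. Write
$$U(\mu,x)=\sum_\theta\mu_\theta u_\theta(x),\qquad V(\mu)=\max_xU(\mu,x).$$
We drop $\mu$ when it is clear. The *$k$th tail* of $\mu$ is obtained by setting the coordinates $\theta<k$ to zero.

For strictly positive $\mu$, a pool $\mu'$ is *above* $\mu$ if $\mu'_\theta/\mu_\theta$ is nondecreasing in $\theta$. Equivalently, $\mu'$ is a nonnegative combination of tails of $\mu$. If $\mu'$ vanishes below $k$, only tails with index at least $k$ appear in this combination. The relation is transitive. The pool at score $s$ is $\mu(s)=(\pi_\theta f_\theta(s))_\theta$, and it is above the pools at all lower scores.

We use the following standard single-crossing fact.

**(SC)** *Let $z_\theta$ be nonpositive up to some index and nonnegative afterwards. If $\sum_\theta\mu_\theta z_\theta\ge0$, the same inequality holds for every pool above $\mu$.*

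Indeed, passing to a tail either deletes only nonpositive terms or keeps only nonnegative ones. In particular, (SC) applies to $z_\theta=u_\theta(x)$ for every action $x$.

An action $x\ne R$ *suffices* for $\mu$ if $U(\mu,x)\ge U(\mu,x')$ for every stricter action $x'$, including rejection. Thus $A$ suffices exactly when it is optimal. The pools for which $x$ suffices form a convex cone. Put
$$b(A)=0,\qquad b(\rho)=1-2\rho\quad\text{for }\rho\in\mathcal R .$$

**Lemma 1.** *Suppose $x$ suffices for a strictly positive pool $\mu$. If $k\ge2$ and $a_{k-1}\le b(x)$, then $x$ suffices for the $k$th tail of $\mu$. Consequently, for each tail of $\mu$, either $x$ suffices for it or all its types have $a_\theta>b(x)$.*

*Proof.* By (SC), $x$ earns a nonnegative payoff on the tail. It remains to compare $x$ with stricter requirements.

Let $x=A$. Every deleted type has $a_\theta\le0$, so $a_\theta\le q_\theta(r)a_\theta\le u_\theta(r)$ for all $r$. Deleting these types can only increase the advantage of $A$.

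Let $x=\rho<1$, since there is nothing to compare when $\rho=1$. Suppose first that $a_{k-1}+\rho\le0$. For every deleted type and every $r\ge\rho$,
$$u_\theta(r)\ge q_\theta(r)(a_\theta+\rho)\ge u_\theta(\rho).$$
Again, deletion can only increase the advantage of $\rho$.

Suppose instead that $a_{k-1}+\rho>0$. Every retained type has $u_\theta''=2q_\theta'+q_\theta''\,(a_\theta+r)\le0$ on $[\rho,1]$, so the payoff of the tail is concave there. Every deleted type has $a_\theta+\rho\le1-\rho$, so (1) gives
$$u_\theta'(\rho)=q_\theta(\rho)+q_\theta'(\rho)(a_\theta+\rho)\ge0 .$$
The payoff of $\mu$ has a nonpositive derivative at $\rho$, and hence so does the payoff of the tail. By concavity, $\rho$ maximizes the latter on $[\rho,1]$. ∎

**Proof of Proposition 1.** Rejection is chosen exactly when every other action has a negative payoff. Part (a) follows from (SC).

For (b), suppose $A$ is optimal for $\mu(s)$. It is optimal for the second tail by Lemma 1, and for the last tail by Assumption 2. When $n\le3$ there are no other proper tails. So $A$ is optimal at every higher score.

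For (c), note that $u_1'(r)=q_1(r)+q_1'(r)(a_1+r)>0$ by Assumption 1. An optimal requirement maximizes $u_2+\ell(s)u_1$, where $\ell(s)=\mu_1(s)/\mu_2(s)$ is strictly decreasing. Let $r$ and $r'$ be optimal at $s<s'$. Adding the two optimality inequalities gives $(\ell(s)-\ell(s'))(u_1(r)-u_1(r'))\ge0$. Hence $r\ge r'$. ∎

### A.2 Three inequalities

In this section and the next there are finitely many scores $s=1,2,\dots$. Their pools $\mu^s$ are strictly positive, and each is above its predecessors. An action is *established at $s$* if it suffices for $\mu^t$ for some $t\le s$. By (SC), such an action has a nonnegative payoff at $s$.

**Lemma 2.** *Let $\rho\le x\le r$ be requirements with $\rho<r$. If $\rho$ and $x$ are established at $s$, then the pool $\mu^s$ satisfies*
$$(r-\rho)\,U(x)\ \ge\ (x+1-2\rho)\,\big[U(r)-U(\rho)\big]. \tag{2}$$

*Proof.* Let $w(z)=z+1-2\rho$, which is positive and increasing on $[\rho,1]$. For $z\in\{\rho,x\}$, call a pool *$z$-good* if $U(z)/w(z)\ge U(r)/w(r)$.

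A pool is $z$-good if $z$ suffices for it. It is also $z$-good if all its types have $a_\theta>1-2\rho$. In that case $u_\theta(z)/w(z)$ is the product of the positive decreasing functions $q_\theta(z)$ and $(a_\theta+z)/w(z)$.

Inequality (2) is linear in the pool, and it holds in each of two situations.

(i) The pool is both $\rho$-good and $x$-good. Then
$$U(r)-U(\rho)\le(r-\rho)\frac{U(r)}{w(r)}\le(r-\rho)\frac{U(x)}{w(x)} .$$

(ii) $\rho$ suffices and $U(x)\ge0$. Then the right side of (2) is nonpositive and the left side is nonnegative.

Let $\mu$ and $\mu'$ be pools at scores up to $s$ for which $\rho$ and $x$, respectively, suffice. Lemma 1 has two consequences. Every pool above $\mu$ is $\rho$-good. Also, (2) holds for every tail of $\mu$ on which $U(x)\ge0$.

If $\mu$ is above $\mu'$, then $U(x)\ge0$ on all tails of $\mu$ by (SC). Since $\mu^s$ is above $\mu$, we are done.

Otherwise $\mu'$ is above $\mu$, and it is enough to check the tails of $\mu'$. Each of them is $\rho$-good. If $x$ suffices for such a tail, (i) applies. If not, Lemma 1 shows that all its types have $a_\theta>1-2x\ge-x$. It is then a nonnegative combination of tails of $\mu$ containing only such types, and $U(x)\ge0$ on each of these. ∎

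Set $Y=2-\sqrt2$. Let $\nu_*$ be the measure with density $1/(1+y)$ on $[0,Y]$ and an atom of mass $(2-Y)/(1+Y)$ at $Y$.

**Lemma 3.** *If $h$ is nonnegative, nonincreasing, and concave on $[0,1]$, then for every $z\in[0,1]$,*
$$\int(1+y)h(y)\,d\nu_*(y)\ \ge\ (1+z)h(z).$$

*Proof.* The left side equals $\int_0^Yh(y)\,dy+(2-Y)h(Y)$. If $z\ge Y$, this is at least $2h(Y)\ge(1+z)h(z)$.

If $z<Y$, use $h(y)\ge h(z)$ for $y\le z$, and $h(y)\ge h(z)(1-y)/(1-z)$ for $y\ge z$. Since $(1-Y)(3-Y)=1$, the left side is at least
$$h(z)\left[z+\frac{1-z}{2}+\frac{(1-Y)(3-Y)}{2(1-z)}\right]=h(z)\left[z+\frac{1-z}{2}+\frac1{2(1-z)}\right]\ge(1+z)h(z).\qquad∎$$

Write $U(\mu,r)=F(\mu,r)+rQ(\mu,r)$, where
$$F(\mu,r)=\sum_\theta\mu_\theta q_\theta(r)a_\theta,\qquad Q(\mu,r)=\sum_\theta\mu_\theta q_\theta(r).$$
Call a pool *sound* if $U(A)\ge F(r)\ge0$ for all $r\in\mathcal R$. Every action has a nonnegative payoff on a sound pool. Three kinds of pool are sound.

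- A pool whose types all have $a_\theta\ge0$ is sound.
- A pool above a sound pool is sound. This follows from (SC) applied to $(1-q_\theta)a_\theta$ and to $q_\theta a_\theta$.
- A pool for which $A$ suffices is sound. Here $U(A)\ge U(r)\ge F(r)$. If $k$ is the first type with $a_k\ge0$, then $(q_\theta-q_k)a_\theta\ge0$ for all $\theta$, so $F(r)\ge q_k(r)U(A)\ge0$.

**Lemma 4.** *Suppose $A$ and a requirement $\rho$ are established at $s$. Let $\hat\rho=\min\{\rho,\tfrac12\}$ and $\sigma_y(\rho)=\max\{\underline r,\ \hat\rho+(1-\hat\rho)y\}$. Then for every requirement $r\ge\rho$, the pool $\mu^s$ satisfies*
$$U(A)+\int U(\sigma_y(\rho))\,d\nu_*(y)\ \ge\ U(r). \tag{3}$$

*Proof.* Write $\sigma_y=\sigma_y(\rho)$. For any pool, $h(y)=Q(\sigma_y)$ satisfies the hypotheses of Lemma 3. The reason is that a nonincreasing concave function stays concave when it is extended to the left by a constant.

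Suppose $\rho\ge\frac12$. Then $\sigma_y\ge(1+y)/2$, and $\mu^s$ is sound. Lemma 3 with $z=2r-1$ gives
$$\int U(\sigma_y)\,d\nu_*\ge\frac12\int(1+y)h(y)\,d\nu_*\ge rQ(r).$$
Adding $U(A)\ge F(r)$ proves (3).

Suppose $\rho<\frac12$, so that $\sigma_y=\rho+(1-\rho)y$. Inequality (3) is linear in the pool, and it holds in each of three situations.

(i) $A$ suffices. Then $U(A)\ge U(r)$ and the integral is nonnegative.

(ii) The pool is sound and $\rho$ suffices. Since $\sigma_y\ge\rho(1+y)$, Lemma 3 with $z=0$ shows that the integral is at least $\rho Q(\rho)$. The left side of (3) is then at least $F(\rho)+\rho Q(\rho)=U(\rho)\ge U(r)$.

(iii) All types have $a_\theta>1-2\rho$. The pool is sound, and $a_\theta+\sigma_y\ge(1-\rho)(1+y)$. Lemma 3 with $z=(r-\rho)/(1-\rho)$ shows that the integral is at least $(r+1-2\rho)Q(r)\ge rQ(r)$. Now add $U(A)\ge F(r)$.

Let $\mu$ and $\mu'$ be pools at scores up to $s$ for which $\rho$ and $A$, respectively, suffice. By Lemma 1, (ii), and (iii), inequality (3) holds for every sound tail of $\mu$. If $\mu$ is above $\mu'$, all its tails are sound and we are done.

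Otherwise $\mu'$ is above $\mu$, and it is enough to check the tails of $\mu'$. By Lemma 1, each either falls under (i) or contains only types with $a_\theta>0$. In the second case it is a nonnegative combination of tails of $\mu$ containing only such types, and these tails are sound. ∎

### A.3 Proof of Proposition 3

The case $n=2$ is Proposition 1(c). Let $n\ge3$.

*Step 1: finitely many scores.* Take nested finite partitions of $\mathbb R$ into intervals that together generate the Borel sets. Integrate $\mu(s)$ over each interval of positive probability. This gives strictly positive pools, each above its predecessors. A monotone rule for the coarsened score gives a monotone rule for the original score with the same profit.

By the martingale convergence theorem, the coarsened posteriors converge almost surely to the original posterior. Since $V$ is bounded and continuous on the simplex, the coarsened optimal profits converge to $\Pi^*$. It is therefore enough to treat the setting of Section A.2.

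*Step 2: the target inequality.* Define a measure $\nu$ on $[0,1]$ as follows.

- For $n=3$, it has density $1/(1+y)$.
- For $n=4$, it has the same density and an atom of mass $\frac12$ at $1$.
- For $n\ge5$, it is $\nu_*$.

In each case the total mass is $C_n-1$, and
$$\int_{[0,z]}(1+y)\,d\nu\ge z\qquad\text{for all }z\in[0,1]. \tag{4}$$
We construct monotone rules $\psi$ and $\varphi_y$, for $y\in[0,1]$, such that at every score
$$U(\mu^s,\psi(s))+\int U(\mu^s,\varphi_y(s))\,d\nu(y)\ \ge\ V(\mu^s). \tag{5}$$
Summing over $s$ then gives $C_n\Pi^M\ge\Pi^*$.

For $z\in\mathcal R$, let $\chi_s(z)$ be the most lenient maximizer of $U(\mu^s,\cdot)$ on $[z,1]\cup\{R\}$. It is nondecreasing in $z$, and hence measurable. Unless it equals $R$, it suffices for $\mu^s$. Put
$$r_s=\chi_s(\underline r),\qquad\rho_s=\min_{t\le s}r_t ,$$
where minima refer to the order of strictness.

On the initial scores with $\rho_s=R$, every requirement loses money. These pools are not sound, so acceptance is not optimal and rejection is. Let all our rules reject there, and delete these scores. At the remaining scores $\rho_s$ is an established requirement, and $r_s$ is a requirement by (SC).

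Let $s_0$ be the first score at which $A$ is optimal, with $s_0=\infty$ if there is none. Define $\psi(s)=\rho_s$ for $s<s_0$ and $\psi(s)=A$ for $s\ge s_0$. This rule is monotone.

*Step 3: scores below $s_0$.* Define
$$\tau_{s,y}=\rho_s+(1-\rho_s)y,\qquad\varphi_y(s)=\min_{t\le s}\chi_t(\tau_{t,y}).$$
Both are nonincreasing in $s$, and $\varphi_y(s)\ge\tau_{s,y}$. The action $\varphi_y(s)$ is either $R$ or established at $s$, so its payoff is nonnegative.

Here $V(\mu^s)=U(\mu^s,r_s)$, so (5) holds if $r_s=\rho_s$. Otherwise put
$$z=\frac{r_s-\rho_s}{1-\rho_s},\qquad\Gamma=U(\mu^s,r_s)-U(\mu^s,\rho_s)\ge0 .$$
For $y\le z$ we have $\tau_{s,y}\le r_s$, so $\chi_s(\tau_{s,y})=r_s$. Hence $\tau_{s,y}\le\varphi_y(s)\le r_s$, and Lemma 2 yields
$$U(\mu^s,\varphi_y(s))\ge\frac{\tau_{s,y}+1-2\rho_s}{r_s-\rho_s}\,\Gamma=\frac{1+y}{z}\,\Gamma .$$
By (4), the integral in (5) is at least $\Gamma$. This proves (5) for $s<s_0$.

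*Step 4: scores from $s_0$ on.* All these pools are sound. We treat the three cases in turn.

**Case $n=3$.** As in Proposition 1(b), acceptance is optimal at every $s\ge s_0$. Set $\varphi_y(s)=A$.

**Case $n\ge5$.** Set $\varphi_y(s)=\sigma_y(\rho_s)$. This is nonincreasing in $s$ and is at most $\rho_s+(1-\rho_s)y$. The whole rule is therefore monotone. The left side of (5) is at least $U(\mu^s,A)\ge0$ by soundness. It is at least $U(\mu^s,r_s)$ by Lemma 4. So (5) holds.

**Case $n=4$.** By Lemma 1 and Assumption 2, $A$ suffices for tails 1, 2, and 4 of $\mu^{s_0}$. If $a_2\le0$, it suffices for tail 3 as well, and we set $\varphi_y(s)=A$.

Now let $a_2>0$. Put $\rho=\rho_{s_0-1}$, or $\rho=1$ if $s_0$ is the first score. Put $\tau_y=\rho+(1-\rho)y$. Choose a pool $\xi$ as follows.

- If $a_3\ge1-2\rho$, let $\xi$ be a unit mass on type 3.
- Otherwise $\rho<\frac12$, so $\rho$ suffices for some $\mu^t$ with $t<s_0$. Let $\xi$ be the third tail of $\mu^t$. Since $a_2<1-2\rho$, Lemma 1 shows that $\rho$ suffices for $\xi$.

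In both cases, the third tail of $\mu^{s_0}$ is a positive multiple of $\xi$ plus a nonnegative mass of type 4. So for every $s\ge s_0$ we can write $\mu^s=\lambda+c\,\xi$, where $c\ge0$ and $A$ suffices for $\lambda$.

Let $r^\circ$ be the smallest maximizer of $U(\xi,\cdot)$ on $\mathcal R$. Set $\varphi_y(s)=x_y:=\min\{r^\circ,\tau_y\}$ for $s\ge s_0$. This keeps the rule monotone. We claim that
$$U(\xi,x_y)\ge\frac{1+y}{2}\,U(\xi,r^\circ). \tag{6}$$
This is immediate if $x_y=r^\circ$. That always holds under the second choice of $\xi$, where $r^\circ\le\rho$. Under the first choice, if $\tau_y<r^\circ$, then
$$\frac{u_3(\tau_y)}{u_3(r^\circ)}\ge\frac{a_3+\tau_y}{a_3+1}=1-\frac{(1-\rho)(1-y)}{a_3+1}\ge\frac{1+y}2 ,$$
because $a_3+1\ge2(1-\rho)$. This proves (6).

Since $\int(1+y)\,d\nu=2$, it follows that $\int U(\xi,x_y)\,d\nu\ge U(\xi,r^\circ)$. Both $\lambda$ and $\xi$ are sound, so
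$$\begin{aligned}V(\mu^s)&\le V(\lambda)+cV(\xi)\\&\le U(\lambda,A)+c\,U(\xi,A)+c\,U(\xi,r^\circ)\\&\le U(\mu^s,A)+\int U(\mu^s,x_y)\,d\nu .\end{aligned}$$
This is (5). ∎

### A.4 The lower bounds

We first describe limiting payoffs and show that economies can approximate them.

A *template* has $m\ge2$ types and requirements indexed by $y\in[0,1]$. It specifies smooth, nonincreasing, concave functions $h_1,\dots,h_m:[0,1]\to[0,1]$ and numbers $\alpha_2,\dots,\alpha_m>0$. The principal's payoffs are as follows, with the convention $0\cdot(-\infty)=0$.

| | Requirement $y$ | Accept | Reject |
|---|---|---|---|
| Type $1$ | $-h_1(y)$ | $-\infty$ | $0$ |
| Type $\theta\ge2$ | $(1+y)h_\theta(y)$ | $\alpha_\theta$ | $0$ |

A template also specifies a finite list of pools, one for each score. The list begins with strictly positive pools, each above its predecessor. Any remaining pools are positive multiples of tails of the last strictly positive pool, in increasing order of index. Profit is the sum of payoffs over scores. Write $\hat\Pi^*$, $\hat\Pi^T$, and $\hat\Pi^M$ for the three optimal values.

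**Lemma 5.** *Take a template with $m$ types. Suppose that $n>m$, or that $n=m$ and $\alpha_m>2$. Then there are $n$-type economies whose vectors $(\Pi^*,\Pi^T,\Pi^M)$, multiplied by suitable positive scalars, converge to $(\hat\Pi^*,\hat\Pi^T,\hat\Pi^M)$.*

*Proof.* Take $v=\bar\varepsilon=1$, $\delta=2$, and $\mathcal R=[\frac12,1]$. Put $y=2r-1$, so that $\delta r=1+y$. For small $\eta>0$, let $\kappa_\theta=\eta^{2(m+1-\theta)}$ and define
$$q_\theta=\kappa_\theta\big[h_\theta(y)+\eta(2-y)\big],\qquad K_\theta=1-q_\theta,$$
$$a_1=-1/\eta,\qquad a_\theta=\alpha_\theta\kappa_\theta\quad(\theta\ge2).$$
The bracket lies in $[\eta,2]$ and is concave, with a strictly negative derivative. For small $\eta$ we therefore have $0<q_1\le\dots\le q_m<1$, and all the conditions on costs hold. The $a_\theta$ are strictly increasing and Assumption 1 holds. If $\alpha_m>2$, Assumption 2 holds for type $m$.

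In every pool, multiply the mass of type 1 by $\eta/\kappa_1$ and the mass of each type $\theta\ge2$ by $1/\kappa_\theta$. This preserves the order and tail structure of the list. As $\eta\to0$, the recourse payoffs at each score converge uniformly to those of the template. The acceptance payoffs converge as well. In particular they tend to $-\infty$ wherever type 1 is present, so a rule that accepts there is eventually worse than always rejecting. Hence the three optimal values converge.

Now fix $\eta$. We make three adjustments, which change the optimal values by arbitrarily little.

1. In each $k$th tail on the list, restore each deleted coordinate $\theta<k$ at $\zeta^{k-\theta}$ times its value before deletion, for small $\zeta>0$. All pools are now strictly positive, and each is above its predecessor.
2. If $n>m$, add types $m+1,\dots,n$ with cost function $K_m$. Give them increasing values large enough for Assumption 2, which is possible because $\max q_m<1$. At every score, let their masses be a fixed, arbitrarily small multiple of the mass of type $m$.
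3. Spread the $j$th pool uniformly over the scores $[j-1,j)$. This leaves the optimal values unchanged, since the profit of a rule $\varphi$ is the average over $t\in[0,1)$ of the profits of the finite rules $j\mapsto\varphi(j-1+t)$. Then multiply the density of type $\theta$ by $e^{\zeta'\theta s}$ for small $\zeta'>0$. The likelihood ratios are now strictly increasing.

Normalizing the total mass to one gives the prior and the score densities. ∎

**The types.** Fix an integer $N\ge3$. Our largest template has four types.

| Type | $h_\theta(y)$ | Payoff from $y$ | Payoff from acceptance |
|---|---|---|---|
| 1 | $1-y^2+y^N/N^2$ | $-(1-y^2)-y^N/N^2$ | $-\infty$ |
| 2 | $1-y$ | $1-y^2$ | $N$ |
| 3 | $1-y$ | $1-y^2$ | $1/N$ |
| 4 | $1$ | $1+y$ | $1/N$ |

The function $h_1$ is admissible. It has $h_1(0)=1$ and $h_1(1)>0$, and
$$h_1'=-2y+\frac{y^{N-1}}N\le0,\qquad h_1''=-2+\frac{N-1}{N}\,y^{N-2}<0 .$$
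The *three-type version* omits the third row.

**Proof of Proposition 2.** One rule accepts whenever acceptance has a nonnegative payoff, and rejects otherwise. A second rule offers the smallest best requirement whenever its payoff is nonnegative, and rejects otherwise. Both are threshold rules by (SC). At each score their payoffs sum to at least $V(\mu(s))$. Hence $\Pi^*\le2\Pi^T$.

For sharpness, use the three-type version with the pools
$$(1,1,N^{-2}),\qquad N^{-1}(0,1,N^{-2}),\qquad(0,0,\tfrac12).$$
No action earns more than $2/N^2$ at the first score. At the second, acceptance earns $1+O(1/N)$ and recourse earns $O(1/N)$. At the third, the best requirement earns $1$ and acceptance earns $O(1/N)$. A threshold rule that accepts at the second score must also accept at the third. Thus $\hat\Pi^*\ge2$ and $\hat\Pi^T\le1+O(1/N)$. Lemma 5 applies for every $n\ge4$. ∎

**Proof of Proposition 4.** Choose a function $P$ and two weights as follows, where $Y=2-\sqrt2$.

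| | $P(y)$ | $\beta_1$ | $\beta_2$ |
|---|---|---|---|
| $n=3$ | $1$ | $0$ | $0$ |
| $n=4$ | $(1-y)/2$ | $0$ | $1/2$ |
| $n\ge5$ | $\max\{Y-y,0\}^2/(1+Y)^2$ | $1/(1+Y)^2$ | $2Y/(1+Y)^2$ |

Put $\gamma=1-P(0)$. In each case $P$ is nonnegative and nonincreasing, and
$$P(y)+\beta_1(1-y^2)+\beta_2(1+y)\le1\qquad\text{on }[0,1]. \tag{7}$$
For $n\ge5$ this follows from the identity
$$(1-y^2)+2Y(1+y)=(1+Y)^2-(Y-y)^2,$$
which also gives equality in (7) on $[0,Y]$.

*The pools.* Let $G(y)=P(y)/(1+y)$, which is nonincreasing and Lipschitz. Fix an integer $J$, and define $g_0,\dots,g_{J-1}\ge0$ by $\sum_{i\ge j}g_i=G(j/J)$. Let
$$c_j=N^{-2}\left(\frac{j+1/2}{J}\right)^N .$$
For $n\ge5$ we use the four-type template. For $n=4$ we use the three-type version. For $n=3$ we use the three-type version with the acceptance payoff of the last type raised to $N$.

The pools are listed below in increasing order of score. Pools with zero weight are omitted, and $c\le N^{-2}$ denotes $c_j$ for the last retained $j$.

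| Score | Four types | Three types |
|---|---|---|
| $j=0,\dots,J-1$ | $(g_j/c_j)\,(1,\frac12,\frac12,c_j)$ | $(g_j/c_j)\,(1,1,c_j)$ |
| $J$ | $(\gamma/N)\,(0,1,1,2c)$ | $(\gamma/N)\,(0,1,c)$ |
| $J+1$ | $\beta_1\,(0,0,1,2c)$ | omitted |
| $J+2$ | $\beta_2\,(0,0,0,1)$ | $\beta_2\,(0,0,1)$ |

Since $c_j$ increases with $j$, these are templates. Lemma 5 applies in all three cases.

At a score $j<J$, acceptance yields $-\infty$ and requirement $y$ yields
$$g_j\left[1+y-\left(\frac{Jy}{j+1/2}\right)^N\right]. \tag{8}$$
At the last three scores the payoffs are as follows, up to an error of $O(1/N)$ that is uniform in $y$.

| Score | Requirement $y$ | Accept |
|---|---|---|
| $J$ | $0$ | $\gamma$ |
| $J+1$ | $\beta_1(1-y^2)$ | $0$ |
| $J+2$ | $\beta_2(1+y)$ | $0$ |

We let $N\to\infty$ first and then $J\to\infty$.

*The optimal profit.* Offer $y=j/J$ at each score $j<J$. Accept at $J$, offer $y=0$ at $J+1$, and offer $y=1$ at $J+2$. As $N\to\infty$, the profit of this rule tends to
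$$\sum_jg_j\Big(1+\frac jJ\Big)+\gamma+\beta_1+2\beta_2=1+\frac1J\sum_{j=1}^{J-1}G\Big(\frac jJ\Big)+\beta_1+2\beta_2 .$$
As $J\to\infty$, this tends to
$$1+\int_0^1G(y)\,dy+\beta_1+2\beta_2. \tag{9}$$
For $n=3$, (9) equals $1+\ln2$. For $n=4$, it equals $1+(\ln2-\frac12)+1=\frac32+\ln2$. For $n\ge5$, equality in (7) on $[0,Y]$ gives
$$\int_0^1G(y)\,dy=\ln(1+Y)-\beta_1\Big(Y-\frac{Y^2}2\Big)-\beta_2Y .$$
Using $Y^2=4Y-2$, expression (9) becomes
$$1+\ln(1+Y)+\frac{4-3Y}{(1+Y)^2}=1+\ln(1+Y)+\frac{2-Y}{1+Y}.$$
So (9) equals $C_n$ in every case.

*The profit of a monotone rule.* Take $N$ large enough that $(1+\frac1{2J})^N>2$. Consider any monotone rule. We may assume that it does not accept at a score below $J$.

Suppose its first positive payoff among the scores below $J$ occurs at $j$, with requirement $y_0$. By (8), $y_0<(j+1)/J$. Every later requirement is at most $y_0$. Its total payoff from scores below $J$ is therefore at most
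$$(1+y_0)\sum_{i\ge j}g_i=(1+y_0)\,G(j/J)\le P(y_0)+O(1/J).$$
If there is no such $j$, the bound $P(y_0)+O(1/J)$ holds with $y_0=1$.

We now bound the rule's total profit, omitting errors of order $1/J+1/N$.

- If it accepts at $J$, it also accepts at both later scores. Its profit is at most $P(0)+\gamma=1$.
- If it does not accept at $J$ and offers recourse at neither later score, its profit is at most $P(0)\le1$.
- Otherwise, let $y_1\le y_0$ be the first requirement it offers at $J+1$ or $J+2$. Any subsequent requirement is at most $y_1$. Since $P(y_0)\le P(y_1)$, its profit is at most $P(y_1)+\beta_1(1-y_1^2)+\beta_2(1+y_1)$. By (7), this is at most $1$.

Hence $\hat\Pi^M\le1+O(1/J+1/N)$, while the limiting optimal profit is at least $C_n$. Given $C<C_n$, choose $J$ and then $N$ so that $\hat\Pi^*>C\,\hat\Pi^M$. Lemma 5 supplies an $n$-type economy with $\Pi^*>C\,\Pi^M$. ∎
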